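\documentclass{article}
\usepackage[hmargin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\Var}{{\rm Var}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\GG}{\mathbb G}
\newcommand{\UC}{U_{jk}^{\rm C}}
\newcommand{\UW}{U_{jk}^{\rm W}}
\newcommand{\ii}{\mathrm i}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}. }

\title{\textbf{Third Order Invariance of a Covariate Adjusted Wilcoxon Statistic under Covariate-Adaptive Randomization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lou et al.\ (2026a) adjusted the Wilcoxon two sample statistic for covariates and stated that its normal limit does not depend on the covariate-adaptive randomization scheme. We extend this invariance by two orders, for a statistic with the same asymptotic variance that is obtained by reweighting both treatment groups. When the covariates have finite moments and one useful covariate is continuous, we derive a two-term Edgeworth expansion in total variation, with an error bound for every scheme. The studentized statistic has the same distribution up to $O(n^{-3/2})$ under simple randomization, stratified permuted blocks, and equal-allocation Pocock-Simon minimization. A single test and confidence bound have error $O(n^{-3/2})$ under all three. The rate of invariance is sharp for a class of schemes containing these three, and it is lost without studentization. Outcomes may be discrete. An example shows that the original statistic can depend on the scheme at order $n^{-1/2}$, and that its limit theorem fails for some schemes allowed by its hypotheses.
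\end{abstract}

\section{Introduction}

Suppose that each of $n$ independent and identically distributed units has a vector $X$ of baseline covariates and a potential outcome $Y_t\sim F_t$ for every treatment $t=1,\dots,J$. Unit $i$ receives treatment $A_i$, the target proportions are $\pi_t>0$, and only the outcome under $A_i$ is observed. Two fixed treatments $j$ and $k$ are compared through
\[
\theta=E\,h(Y_j,Y_k'),\qquad h(y,y')=I(y<y')+\tfrac12I(y=y'),
\]
where $Y_k'$ belongs to an independent unit. The average $U_{jk}$ of $h$ over pairs with one member in each group is the Wilcoxon two sample statistic. Our theorems hold for any bounded measurable $h$, so ordinal and prioritized outcomes are included.

For continuous outcomes, Lou et al.\ (2026a) proposed
\begin{equation}\label{UC}
\UC=U_{jk}+(\bar X_j-\bar X)^\top\widehat\Sigma^{-1}\widehat C_{jk}-(\bar X_k-\bar X)^\top\widehat\Sigma^{-1}\widehat C_{kj}.
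\end{equation}
Here $\bar X$ and $\widehat\Sigma$ are the mean and covariance matrix of the whole sample, and $\bar X_t$ is the mean in group $t$. The vector $\widehat C_{jk}$ is the covariance, within group $j$, between $X$ and the empirical distribution function of group $k$ evaluated at the outcome. Their Theorem 1 states that $\sqrt n(\UC-\theta)$ has a normal limit whose variance is the same for every scheme satisfying condition (D) below, and is no larger than that of $U_{jk}$ under simple randomization. One formula for inference then serves all schemes.

Invariance of this kind was established for adjusted means by Ye et al.\ (2023), and Gu et al.\ (2025) allow a growing number of covariates. Closest to our work, Lou et al.\ (2026b) use empirical likelihood weights and obtain invariant normal limits for several parameters, $\theta$ among them. Zhang et al.\ (2026) and Chen and Li (2026) adjust general pairwise comparisons under simple and complete randomization, respectively. These results concern the limit distribution. They do not say how much the actual distribution, or the actual level of a test, depends on the scheme.

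Higher order theory is classical for independent data (Bhattacharya and Ghosh, 1978; Hall, 1992), and Kelley and Wager (2026) study it for regression adjustment. Bentkus et al.\ (1997) expand the distribution of a symmetric statistic with error $O(n^{-1})$, and show that $o(n^{-1})$ requires further structure. We know of no published Edgeworth expansion that is valid across covariate-adaptive schemes.

This paper gives such an expansion, in total variation and with error $O(n^{-3/2})$ under the usual schemes. Three facts are responsible.
\begin{itemize}
\item Reweighting both groups makes the conditional center of the statistic exactly free of treatment imbalance.
\item Studentizing with the realized allocation removes the effect of the scheme at order $n^{-1}$.
\item A continuous covariate smooths the rank statistic, so no condition on the outcome is needed.
\end{itemize}

Section 2 defines the statistic and gives the expansion and its sharpness. Section 3 derives third order accurate inference. Section 4 shows by an example why (\ref{UC}) has to be modified. The higher order results need stronger assumptions than the normal limit does, and they do not cover adjustment for discrete covariates alone. Our results are theoretical, and we report no simulations.

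\section{Reweighting the Wilcoxon Two Sample Statistic}

\subsection{Randomization and imbalance}

Let $Z$ be the covariate used in randomization, with finitely many strata $z$ of probabilities $p_z>0$, and let $\cZ=(Z_1,\dots,Z_n)$. Let $n_z$ count the units in stratum $z$, and $n_{zt}$ those among them with treatment $t$. We keep the condition of Lou et al.\ (2026a).
\begin{description}
\item (D) Given $\cZ$, the vector $(A_1,\dots,A_n)$ is independent of all covariates and potential outcomes; $P(A_i=t\mid\cZ)=\pi_t$; and $n_{zt}/n_z\to\pi_t$ in probability.
\end{description}
We also keep their assumptions that $\Var(X)$ is finite and non-singular and that $X$ includes $Z$, which means that it contains the indicators of all strata but one.

The imbalance is the vector $d$ with entries $d_{zt}=(n_{zt}-\pi_tn_z)/n$. A scheme enters our bounds through
\[
\delta_n=(E|d|^4)^{1/4},\qquad
\eta_n=\big\{E\big|E(dd^\top\mid\cZ)-E(dd^\top)\big|^2\big\}^{1/2},
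\]
where $|\cdot|$ is the Euclidean norm of a vector or matrix. Under (D) we have $E(d\mid\cZ)=0$, $\delta_n\to0$, and $\eta_n\le\delta_n^2$.

\subsection{Calibration of both groups}

Write $O=(Z,X,A,Y)$ for an observation, $V=(1,X^\top)^\top$, and $P_n$ for the empirical distribution of $O_1,\dots,O_n$. For a distribution $Q$ of $O$, put
\[
m=E_QV,\qquad M_t=E_Q\{I(A=t)VV^\top\},\qquad w_t(v)=m^\top M_t^{-1}v .
\]
These are the linear calibration weights of Deville and S\"arndal (1992). The function $w_t$ is the only linear one with $E_Q\{I(A=t)w_t(V)V\}=m$. Define the signed measure $F_t^Q$ by $\int f\,dF_t^Q=E_Q\{I(A=t)w_t(V)f(Y)\}$. Our statistic is
\[
\UW=\Psi(P_n),\qquad \Psi(Q)=\iint h\,dF_j^Q\,dF_k^Q .
\]
It is a weighted count of the same pairs as $U_{jk}$. Any statistic may be given an arbitrary value where its formula is undefined.

Let $P_{zt}$ be the distribution of $(Z,X,t,Y_t)$ given $Z=z$. For cell probabilities $\lambda=(\lambda_{zt})$, let $P_\lambda=\sum\lambda_{zt}P_{zt}$ and $p_z(\lambda)=\sum_t\lambda_{zt}$. Simple randomization corresponds to $\lambda^0_{zt}=p_z\pi_t$, and we write $P=P_{\lambda^0}$. Under $P_\lambda$, the weight $p_z(\lambda)/\lambda_{zt}$ is linear in $V$ and satisfies the calibration equation, so it equals $w_t$. Therefore
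\begin{equation}\label{center}
\Psi(P_\lambda)=\sum_{z,z'}p_z(\lambda)p_{z'}(\lambda)\,E\{h(Y_j,Y_k')\mid Z=z,Z'=z'\},
\end{equation}
however the treatments are divided within strata.

We need two derivatives of $\Psi$. With $I_o$ the point mass at $o$, let $G'_Q(o)$ and $G''_Q(o,o')$ denote the first and the mixed second derivative at zero of $G\{Q+s(I_o-Q)+s'(I_{o'}-Q)\}$. For a function $f$ of the outcome, let $\gamma_t(f)=M_t^{-1}E_Q\{I(A=t)Vf(Y)\}$ and
\[
L_tf(o)=I(a=t)w_t(v)\{f(y)-v^\top\gamma_t(f)\}+(v-m)^\top\gamma_t(f).
\]
Let $r_j=\int h(\cdot,y)\,dF_k^Q(y)$ and $r_k=\int h(y,\cdot)\,dF_j^Q(y)$, and put $\gamma_t=\gamma_t(r_t)$ and $e_t(o)=r_t(y)-v^\top\gamma_t$. We have $\int f\,dF^Q_t=m^\top\gamma_t(f)$, and the derivative of $\gamma_t(f)$ is $I(a=t)M_t^{-1}v\{f(y)-v^\top\gamma_t(f)\}$. It follows that
\[
\psi_Q:=\Psi'_Q=L_jr_j+L_kr_k,\qquad \Psi''_Q(o,o')=g(o,o')+g(o',o),
\]
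where
\begin{equation}\label{g}
g(o,o')=(L_j\otimes L_k)h\,(o,o')+\sum_{t=j,k}I(a=t)\,e_t(o)\,v^\top M_t^{-1}v'\,\{1-I(a'=t)w_t(v')\},
\end{equation}
and $L_j$ and $L_k$ act on the first and second argument of $h$. With $O$ and $O'$ independent from $Q$, define
\[
\sigma^2(Q)=E_Q\psi_Q^2,\quad b=\frac{E_Q\,g(O,O)}{\sigma(Q)},\quad \kappa=\frac{E_Q\psi_Q^3}{\sigma^3(Q)},\quad
\rho=\frac{2E_Q\{\psi_Q(O)\psi_Q(O')g(O,O')\}}{\sigma^3(Q)} .
\]
Our variance estimator is $\widehat\sigma^2=\sigma^2(P_n)$.

When $Q$ is not shown, we mean $Q=P$. Then $w_t=1/\pi_t$, and with $\sigma_t^2=E(e_t^2\mid A=t)$,
\begin{equation}\label{var}
\sigma^2=\sigma_j^2/\pi_j+\sigma_k^2/\pi_k+\Var\{V^\top(\gamma_j+\gamma_k)\}.
\end{equation}
For continuous outcomes, the slopes in $\gamma_j$ and $\gamma_k$ are $-\beta_j$ and $\beta_k$ in the notation of Lou et al.\ (2026a), and (\ref{var}) equals their $\tau_{jk}+\tau_{kj}-\varphi_{jk}$. Their efficiency gain is thus retained. Finally, put
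\[
\mu_z=E\{r_j(Y_j)+r_k(Y_k)\mid Z=z\}-2\theta,\qquad \sigma_Z^2=\Var(\mu_Z),\qquad H(d)=\sigma^2(P_{\lambda^0+d}),
\]
and let $H'[d]$ and $H''[d,d]$ be the first two differentials of $H$ at zero.

\subsection{Asymptotic theory}

The higher order results use one more condition.
\begin{description}
\item (S) All moments of $X$ are finite. Some component $X^*$ of $X$, not a stratum indicator, has two properties. First, deleting it would increase $\sigma^2$. Second, for each $t$ there is a stratum in which the joint distribution of $X^*$ and the remaining variables ($Y_t$ and the rest of $X$) is bounded below by the product of Lebesgue measure on an interval and a nonzero measure.
\end{description}
The second property holds if the conditional density of $X^*$ given the remaining variables is bounded below on a fixed interval with positive probability. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let
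\[
T_n=\sqrt n(\UW-\theta)/\widehat\sigma,\qquad T_n^0=\sqrt n(\UW-\theta)/\sigma .
\]

\head{Theorem 1} Assume (D).
\begin{enumerate}
\item[(i)] $\sqrt n(\UW-\theta)$ converges in distribution to $N(0,\sigma^2)$.
\item[(ii)] Assume also (S). There are polynomials $q_1,q_2$ and a constant $C$, which depend on neither $n$ nor the scheme, such that
\begin{equation}\label{main}
\sup_{B}\Big|P(T_n\in B)-\int_Bd\Big\{\Phi+\frac{q_1\phi}{\sqrt n}+\frac{q_2\phi}{n}\Big\}\Big|\le C\,(n^{-3/2}+\delta_n^3+\eta_n),
\end{equation}
where $B$ ranges over all Borel sets. The first polynomial is
\begin{equation}\label{q1}
q_1(x)=-b+\kappa(2x^2+1)/6+\rho(x^2+1)/2 .
\end{equation}
If $\sigma_Z^2=0$, the term $\eta_n$ can be omitted.
\item[(iii)] Under (S), the bound (\ref{main}) also holds for $T_n^0$, with other polynomials that do not depend on the scheme, once the function in braces is increased by
\begin{equation}\label{extra}
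-\phi(x)\Big\{\frac{EH''[d,d]}{4\sigma^2}\,x+\frac{E(H'[d])^2}{8\sigma^4}\,(x^3-3x)\Big\}.
\end{equation}
\end{enumerate}

Call a scheme \emph{regular} if it satisfies (D), $\delta_n=O(n^{-1/2})$, and $\eta_n=O(n^{-3/2})$. By \emph{minimization} we mean the procedure of Pocock and Simon (1975) with $\pi_t=1/J$, in the following form. The treatments are ranked by the weighted sum of squared marginal imbalances that each would produce, smallest first, with ties broken at random. They are then assigned with fixed probabilities $\alpha_1\ge\dots\ge\alpha_J>0$, where $\alpha_1>\alpha_J$.

\head{Theorem 2} Simple randomization, stratified permuted blocks of fixed size, and minimization are regular. Hence, under (S), the distributions of $T_n$ under any two of them with the same $\pi_t$'s differ by $O(n^{-3/2})$ in total variation.

\medskip
Let ${\rm TV}(T)$ be the total variation distance between the distributions of $T$ under a given scheme and under simple randomization.

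\head{Theorem 3} Assume (S).
\begin{enumerate}
\item[(i)] There is a regular scheme with $\liminf n\,{\rm TV}(T_n^0)>0$.
\item[(ii)] If $\sigma_Z^2>0$, there is a scheme satisfying (D) and $\delta_n=O(n^{-1/2})$ with $\liminf n\,{\rm TV}(T_n)>0$.
\item[(iii)] Suppose $E(e_j^3\mid A=j)\ne0$, and fix $\pi_j+\pi_k$ and the other $\pi_t$'s. Except for countably many values of $\pi_j$, there is a regular scheme with $\liminf n^{3/2}\,{\rm TV}(T_n)>0$.
\end{enumerate}

The proofs are in the Appendix. We add three comments.
\begin{enumerate}
\item[(a)] Theorem 1(i) gives the conclusion of Lou et al.\ (2026a) for $\UW$ under their assumptions, with ties allowed. It parallels the result of Lou et al.\ (2026b). Our contribution lies in parts (ii) and (iii).
\item[(b)] The term (\ref{extra}) is the leading effect of the scheme on the estimator, and it is $O(n^{-1})$ for regular schemes. Studentization removes it. Theorem 3 shows that studentization is needed, that $\eta_n$ cannot be omitted when $\sigma_Z^2>0$, and that the rate $n^{-3/2}$ cannot be improved over regular schemes.
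\item[(c)] For the Wilcoxon kernel, $\sigma_Z^2=0$ whenever $Y_j$ and $Y_k$ have the same distribution in every stratum. Under this null hypothesis, the error in (\ref{main}) is $O(n^{-3/2})$ for every scheme with (D) and $\delta_n=O(n^{-1/2})$.
\end{enumerate}

\section{Inference}

By (\ref{main}), a one-sided test that uses normal quantiles has a level error of order $n^{-1/2}$ in general. Since $q_1$ and $q_2$ do not depend on the scheme, both terms can be removed by the Cornish-Fisher corrections for independent data (Withers, 1983; Hall, 1992).

Fix a real $x$. Let $c_1(Q)=-q_1(x)$, where (\ref{q1}) is evaluated at $Q$. Next, consider $T_n-n^{-1/2}c_1(P_n)$ under independent sampling from $Q$, with $\theta=\Psi(Q)$. Let $-c_2(Q)\phi(x)$ be the coefficient of $n^{-1}$ in the formal expansion of its distribution function at $x$. Step 2 in Appendix A computes this coefficient by finitely many differentiations and integrations. Put
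\[
\widehat x=x+n^{-1/2}c_1(P_n)+n^{-1}c_2(P_n).
\]

\head{Theorem 4} Under (D) and (S),
\[
|P(T_n\le\widehat x)-\Phi(x)|\le C(n^{-3/2}+\delta_n^3+\eta_n).
\]
If the $c_2$ term is omitted from $\widehat x$, the bound is $C(n^{-1}+\delta_n^2)$.

\medskip
Take $\Phi(x)=1-\alpha$. The lower confidence bound $\UW-\widehat x\,\widehat\sigma/\sqrt n$ then has coverage probability $1-\alpha+O(n^{-3/2})$ under every regular scheme. The test that rejects $\theta=1/2$ when this bound exceeds $1/2$ has null rejection probability $\alpha+O(n^{-3/2})$. Taking $\Phi(x)=\alpha$ gives the upper bound. The analyst must know the strata, but need not know which scheme was used.

\section{Example}

We show that the theorems above fail for $\UC$. Let $J=2$, $(j,k)=(1,2)$, $\pi_1=1/3$, and let $Z$ be Bernoulli with mean $1/3$. Let $X^*$ and $\epsilon$ be uniform on $(0,1/2)$, with $Z$, $X^*$ and $\epsilon$ independent. Take $X=(Z,X^*)^\top$ and $Y_1=Y_2=Z+X^*+\epsilon$. Then $F_1=F_2$ is continuous, (S) holds, and $\sigma_Z^2=0$.

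Regard (\ref{UC}) as a functional evaluated at $P_n$. The divisor $n-1$ in $\widehat\Sigma$ only adds a term of the type $G_1$ in Appendix A. The derivative of this functional at $P$ is $\psi$, so the lemma of Appendix A applies.

Under $P_\lambda$, let $\bar z$ and $z_t$ be the means of $Z$ overall and in group $t$. The covariate $X^*$ is independent of $(Z,A)$ and contributes nothing to the value of the functional. We have $U_{12}=\frac12+\frac12(z_2-z_1)$, and the $Z$ components of $\widehat C_{12}$ and $\widehat C_{21}$ are $z_t(1-z_t)/2$ for $t=1,2$. Hence
\begin{equation}\label{bias}
U_{12}^{\rm C}(P_\lambda)-\frac12=\frac{(z_1-\bar z)^2(1-\bar z-z_1)-(z_2-\bar z)^2(1-\bar z-z_2)}{2\bar z(1-\bar z)}
=\Big\{\frac9{16}+O(|\lambda-\lambda^0|)\Big\}\zeta^2,
\end{equation}
where $\zeta=z_1-\bar z$. Here we used $z_2-\bar z=-\{\frac12+O(|\lambda-\lambda^0|)\}\zeta$. Given the cell counts, the statistic is within $O_p(n^{-1/2})$ of $U_{12}^{\rm C}(P_\lambda)$ at $\lambda_{zt}=n_{zt}/n$. There are two consequences.
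\begin{enumerate}
\item \emph{Condition (D) is not sufficient for Theorem 1 of Lou et al.\ (2026a).} Draw one fair sign $s$. Then assign unit $i$ to treatment 1 independently with probability $\frac13+\frac12s\,i^{-1/5}(Z_i-\frac13)$. This scheme satisfies (D), and $|\zeta|$ has exact order $n^{-1/5}$ in probability. By (\ref{bias}), $\sqrt n(U_{12}^{\rm C}-\frac12)\to\infty$ in probability, although the null hypothesis is true. This failure needs $\zeta$ to be at least of order $n^{-1/4}$, so it does not arise under the usual schemes.
\item \emph{Under the usual schemes, invariance fails at order $n^{-1/2}$.} Applying the lemma given the cell counts, and averaging, we obtain for regular schemes
\[
P(U_{12}^{\rm C}\le\tfrac12)=\tfrac12+cn^{-1/2}-\frac{9\phi(0)}{16\sigma}\sqrt n\,E\zeta^2+o(n^{-1/2}),
\]
where $c$ does not depend on the scheme. Now $nE\zeta^2$ tends to $4/9$ under simple randomization and to $0$ under permuted blocks. The two probabilities therefore differ by $\{1+o(1)\}\phi(0)/(4\sigma\sqrt n)$.
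\end{enumerate}
Identity (\ref{center}) rules out both effects for $\UW$.

\section*{References}
{\small\begin{description}\itemsep0pt
\item Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli}, 22:2442--2485.
\item Bentkus, V., G\"otze, F., and van Zwet, W. R. (1997). An Edgeworth expansion for symmetric statistics. \emph{Annals of Statistics}, 25:851--896.
\item Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. \emph{Annals of Statistics}, 6:434--451.
\item Chen, X. and Li, F. (2026). Design-based theory for covariate adjustment in generalized pairwise comparisons. arXiv:2602.18383.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association}, 87:376--382.
\item Gu, Y., Liu, L., and Ma, W. (2025). Assumption-lean covariate adjustment under covariate adaptive randomization when $p=o(n)$. arXiv:2512.20046.
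\item Hall, P. (1992). \emph{The Bootstrap and Edgeworth Expansion}. Springer.
\item Hu, F. and Zhang, L.-X. (2020). On the theory of covariate-adaptive designs. arXiv:2004.02994.
\item Kelley, A. and Wager, S. (2026). Higher order asymptotics of regression adjustment estimators for causal inference. arXiv:2610.32023.
\item Lou, Z., Shao, J., Ye, T., Wang, T., Yi, Y., and Du, Y. (2026a). Covariate adjustment for Wilcoxon two sample statistic and test. arXiv:2602.16040. (We refer to the February 2026 preprint.)
\item Lou, Z., Shao, J., Qian, Y., Wang, T., Yi, Y., Du, Y., and Ye, T. (2026b). Shape-preserving covariate adjustment via empirical likelihood in randomized experiment. arXiv:2608.19423.
\item Meyn, S. P. and Tweedie, R. L. (1993). \emph{Markov Chains and Stochastic Stability}. Springer.
\item Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. \emph{Biometrics}, 31:103--115.
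\item Withers, C. S. (1983). Expansions for the distribution and quantiles of a regular functional of the empirical distribution with applications to nonparametric confidence intervals. \emph{Annals of Statistics}, 11:577--587.
\item Ye, T., Shao, J., Yi, Y., and Zhao, Q. (2023). Toward better practice of covariate adjustment in analyzing randomized clinical trials. \emph{Journal of the American Statistical Association}, 118:2370--2382.
\item Zhang, B., Thomas, L. E., Wu, Y., Du, Y., and Wang, T. (2026). Covariate adjustment for time-restricted marginal win statistics in randomized trials: assumption-lean inference and guaranteed efficiency gain. arXiv:2611.04302.
\end{description}}

\appendix

\section{An Expansion for Smooth Statistics}

Assume (S) in this section. A \emph{kernel} $f(o_1,\dots,o_r)$ is a polynomial in the covariates whose coefficients are bounded measurable functions of the other coordinates. We call $\int f\,dQ^r$ a \emph{moment} of $Q$. A functional is \emph{smooth} if it is a function of finitely many moments that is infinitely differentiable near their values at $P$. For example, $\Psi$ is smooth, because
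\[
\Psi(Q)=m^\top M_j^{-1}\Big\{\iint I(a=j)I(a'=k)\,vv'^\top h(y,y')\,dQ\,dQ\Big\}M_k^{-1}m .
\]
The derivatives of a smooth functional are linear combinations, with smooth coefficients, of kernels partly integrated against $Q$. Their joint moments under $Q$ are therefore smooth. In particular, $\sigma^2(Q)$ is smooth.

In each treatment group, $\psi$ is affine in $X^*$. Its slope is nonzero in at least one group. Indeed, $\psi$ is the residual of $\sum_{t=j,k}I(A=t)\{r_t(Y)-\theta\}/\pi_t$ after projection on the variables $\{I(A=t)-\pi_t\}(X-EX)$, $t=1,\dots,J$. If all the slopes were zero, this projection would not involve $X^*$, and deleting $X^*$ would not change $\sigma^2$. By (S), there is thus a cell $(z^*,t^*)$ in which the slope is nonzero and the stated lower bound holds. In particular, $\psi$ has positive variance in that cell, and $\sigma>0$.

\head{Lemma} Let
\begin{equation}\label{T}
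T=\sqrt n\,G(P_n)+n^{-1/2}G_1(P_n)+n^{-1}G_2(P_n),
\end{equation}
where $G,G_1,G_2$ are smooth and $G'_P=\psi/\sigma$. Let $O_1,\dots,O_n$ be independent, and suppose that either (a) all have distribution $P_\lambda$, or (b) exactly $n\lambda_{zt}$ have distribution $P_{zt}$ for each $(z,t)$. Put $Q=P_\lambda$ and $s^2(\lambda)=n^{-1}\sum_i\Var\,G'_Q(O_i)$. Uniformly for $\lambda$ near $\lambda^0$, the distribution of $T-\sqrt nG(Q)$ is within $Cn^{-3/2}$ in total variation of the density
\begin{equation}\label{dens}
\frac1{s(\lambda)}\phi\Big(\frac{x}{s(\lambda)}\Big)\{1+n^{-1/2}R_1(x;\lambda)+n^{-1}R_2(x;\lambda)\}.
\end{equation}
The $R_l$ are polynomials in $x$ whose coefficients are smooth in $\lambda$. In case (a) with $s=1$, the coefficients are polynomials in $G_1(Q)$, $G_2(Q)$ and joint moments of the derivatives of $G$ and $G_1$ at $Q$. The $n^{-1/2}$ term of the distribution function is then
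\begin{equation}\label{first}
-\phi(x)\Big[G_1(Q)+\tfrac12EG_Q''(O,O)+\frac{x^2-1}6\big\{EG_Q'(O)^3+3EG_Q'(O)G_Q'(O')G_Q''(O,O')\big\}\Big],
\end{equation}
and $G_2$ enters only through $-n^{-1}G_2(Q)\phi(x)$.

\medskip\noindent\emph{Proof.} Step 2 is the usual formal expansion. Step 3 uses the splitting and integration by parts method of Bally and Caramellino (2016). We may assume that $n$ is large. All bounds are uniform in $\lambda$.

\emph{Step 1: stochastic expansion.} Let $\Delta_i$ be the point mass at $O_i$ minus the distribution of $O_i$, and let $\GG=n^{-1/2}\sum_i\Delta_i=\sqrt n(P_n-Q)$. For a kernel $f$, the integral $\GG^rf$ has bounded moments of every order. To see this, expand its $q$th power for even $q$. A term has mean zero unless every index occurs at least twice, which leaves $O(n^{rq/2})$ terms.

It follows that any given moments of $P_n$ lie within any fixed distance of those of $Q$, except with probability $O(n^{-r})$ for every $r$. We may therefore cut off the functions defining $G,G_1,G_2$ so that they have compact support. Taylor's formula along $Q+\varepsilon\GG$, $0\le\varepsilon\le n^{-1/2}$, gives
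\[
T-\sqrt nG(Q)=\sum_{l=0}^4n^{-l/2}W_l+O(n^{-5/2})\quad\text{in every }L^q .
\]
Here $W_0=\GG G'_Q$ and $W_1=\frac12\GG^2G''_Q+G_1(Q)$. Each $W_l$, and each product of them, is a sum of terms $\GG^rf$ with $r\ge0$ and with $f$ depending smoothly on $\lambda$. Among $W_0,W_1,W_2$, the functional $G_2$ appears only as the summand $G_2(Q)$ of $W_2$.

\emph{Step 2: low frequencies.} Let $|\omega|\le n^{1/7}$. Expand $\exp[\ii\omega\{T-\sqrt nG(Q)-W_0\}]$ in powers of $n^{-1/2}$. Up to $O\{n^{-5/2}(1+|\omega|)^C\}$, this reduces the characteristic function to finitely many terms $n^{-l/2}(\ii\omega)^{l'}E(e^{\ii\omega W_0}\GG^rf)$.

Write $\GG^rf=n^{-r/2}\sum\Delta_{i_1}\cdots\Delta_{i_r}f$. Sort the index tuples by their pattern of equalities and, in case (b), by the cells of the indices. Consider a pattern with $r_0$ distinct indices, of which $r_1$ occur only once, so that $r\ge2r_0-r_1$. Put $\chi_i=\exp(\ii\omega n^{-1/2}\Delta_iG'_Q)$. By independence, the contribution of the pattern is $n^{-r/2}$ times three factors.
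\begin{itemize}
\item The first is the number of tuples. It equals $n^{r_0}$ times a polynomial in $\lambda$ and $1/n$.
\item The second is $\prod E\chi_i$ over indices outside the tuple. Expanding the logarithms shows that it equals $e^{-s^2\omega^2/2}$ times a series in $n^{-1/2}$.
\item The third is $E(\Delta_{i_1}\cdots\Delta_{i_r}f\,\prod\chi_i)$, with the product over the distinct indices in the tuple. For an index occurring once, $\chi_i$ may be replaced by $\chi_i-1$. So this factor is $n^{-r_1/2}$ times a series in $n^{-1/2}$.
\end{itemize}
Each series is a finite Taylor expansion. Its coefficients are polynomials in $\ii\omega$ that are smooth in $\lambda$, and its remainder grows at most polynomially in $\omega$. Since $r_0-r_1/2-r/2\le0$, we obtain
\begin{equation}\label{cf}
Ee^{\ii\omega\{T-\sqrt nG(Q)\}}=e^{-s^2\omega^2/2}\Big\{1+\sum_{l=1}^4n^{-l/2}\widehat R_l(\ii\omega;\lambda)\Big\}+O\{n^{-5/2}(1+|\omega|)^{C_0}\}
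\end{equation}
for polynomials $\widehat R_l$ that vanish at zero and a fixed $C_0$. In case (a), the two patterns in $\GG^2G''_Q$ and the third cumulant of $W_0$ give
\[
\widehat R_1=\ii\omega\{G_1(Q)+\tfrac12EG''_Q(O,O)\}+(\ii\omega)^3\{\tfrac16EG_Q'(O)^3+\tfrac12EG'_Q(O)G'_Q(O')G''_Q(O,O')\}.
\]
Its inverse transform is (\ref{first}). The other assertions about the coefficients follow from the construction.

\emph{Step 3: high frequencies.} By (S), $P_{z^*t^*}$ is a mixture with a component of positive weight under which $X^*$ is independent of the other coordinates and has a density $\beta$. We take $\beta$ to be a shifted and rescaled multiple of $\exp\{-1/(1-x^2)\}I(|x|<1)$. All derivatives of $\log\beta$ then have all moments under $\beta$. Attach to $O_i$ the indicator $\iota_i$ that it was drawn from this component. Step 1 also applies to the labelled observations. Define
\[
\partial=n^{-1/2}\sum_{i:\iota_i=1}\frac{\partial}{\partial X_i^*},\qquad \xi=-n^{-1/2}\sum_{i:\iota_i=1}(\log\beta)'(X_i^*).
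\]
Integration by parts in each $X_i^*$ gives $E(\partial F)=E(\xi F)$ for the functions $F$ used below. There are no boundary terms, because $\beta$ times any polynomial in the derivatives of $\log\beta$ vanishes at the end points. The variable $\xi$ is a normalized sum of independent centered variables, and $\partial^r\xi$ is $n^{-(r+1)/2}$ times a sum of at most $n$ terms. So $\xi$ and all $\partial^r\xi$ have bounded moments of every order.

For smooth $G$ we have $\partial G(P_n)=n^{-1/2}\dot G(P_n)$, where $\dot G(Q)=E_Q(\iota\,\partial G'_Q/\partial x^*)$ is a smooth functional of the labelled distribution. Therefore
\[
\partial T=\dot G(P_n)+n^{-1}\dot G_1(P_n)+n^{-3/2}\dot G_2(P_n),
\]
and all $\partial^rT$ with $r\ge1$ have bounded moments. By the choice of cell, $\dot G(P)\ne0$. Hence there is a smooth cutoff $\chi=\chi(P_n)\in[0,1]$, compactly supported as a function of finitely many moments and equal to one near their values at $P$, such that $|\partial T|\ge c>0$ on its support. For $\lambda$ near $\lambda^0$, Step 1 gives $P(\chi\ne1)=O(n^{-r})$ for every $r$.

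Let $\mathcal LF=\xi F/\partial T-\partial(F/\partial T)$. Integration by parts gives $\ii\omega E(Fe^{\ii\omega T})=E(e^{\ii\omega T}\mathcal LF)$. Starting from $F=\chi$ and iterating, we get
\begin{equation}\label{decay}
|E(\chi e^{\ii\omega T})|\le|\omega|^{-r}E|\mathcal L^r\chi|\le C_r|\omega|^{-r}\quad\text{for every }r .
\end{equation}

\emph{Step 4: inversion.} The measure $B\mapsto E[\chi\,I\{T-\sqrt nG(Q)\in B\}]$ is within $O(n^{-r})$ of the distribution of $T-\sqrt nG(Q)$ for every $r$. Choose $0<\epsilon<1/7$ with $(C_0+1)\epsilon<1/2$. Use (\ref{cf}) for $|\omega|\le n^\epsilon$ and (\ref{decay}) for $|\omega|>n^\epsilon$, noting that $s(\lambda)$ is bounded away from zero. Fourier inversion shows that this measure has a density uniformly within $O(n^{-2})$ of the inverse transform of the expansion in (\ref{cf}).

Integrating over $|x|\le\sqrt n$ gives an error $O(n^{-3/2})$. Outside this interval both measures have variation $O(n^{-2})$, the first by Step 1. Dropping the terms $l=3,4$ costs another $O(n^{-3/2})$. \hfill$\Box$

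\section{Proof of Theorem 1}

By (D), given all $(Z_i,A_i)$, the $O_i$ are independent with distributions $P_{Z_iA_i}$. Put $\widehat p_z=n_z/n$ and $N=n^{-1/2}\sum_i\mu_{Z_i}$.

(i) Let a bar with subscript $zt$ denote a cell mean, and let $\widehat M_t$ be $M_t$ at $P_n$. The weight $n_z/n_{zt}$ is linear in $V$. Hence the calibration weight of a unit in cell $(z,t)$ is
\[
n_z/n_{zt}+D_t^\top\widehat M_t^{-1}V_i,\qquad D_t=\bar V-\sum_z\widehat p_z\bar V_{zt}=O_p(n^{-1/2}).
\]
Let $U_{zz'}$ be the two sample statistic for cells $(z,j)$ and $(z',k)$. The law of large numbers for two sample U-statistics gives
\[
\UW=\sum_{z,z'}\widehat p_z\widehat p_{z'}U_{zz'}+D_j^\top\gamma_j+D_k^\top\gamma_k+o_p(n^{-1/2}).
\]
Apply the H\'ajek projection to each $U_{zz'}$ and use $\widehat p-p=O_p(n^{-1/2})$. The double sum becomes $\theta+\sum_{t=j,k}\sum_z\widehat p_z(\bar r_{zt}-\theta)+O_p(n^{-1})$, where $\bar r_{zt}$ is the cell mean of $r_t(Y)$. Since $EV^\top\gamma_t=\theta$,
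\[
\UW-\theta=\sum_{t=j,k}\sum_z\widehat p_z\bar e_{zt}+(\bar V-EV)^\top(\gamma_j+\gamma_k)+o_p(n^{-1/2}).
\]
The residual $e_t$ has mean zero in every cell $(z,t)$, and $n_z/n_{zt}\to1/\pi_t$ in probability. So the right side equals $n^{-1}\sum_i\psi(O_i)+o_p(n^{-1/2})$.

The mean of $\psi$ in any cell $(z,t)$ is $\mu_z$. Conditionally on all $(Z_i,A_i)$, the sum $n^{-1/2}\sum_i\{\psi(O_i)-\mu_{Z_i}\}$ is asymptotically $N(0,\sigma^2-\sigma_Z^2)$. The remaining term $N$ is a function of $\cZ$ and is asymptotically $N(0,\sigma_Z^2)$. This proves (i).

\medskip
(ii) and (iii). We treat any statistic (\ref{T}) in which $G(Q)$ is $\{\Psi(Q)-\theta\}/\sigma(Q)$ or $\{\Psi(Q)-\theta\}/\sigma$. We call these the studentized and the standardized case. Errors in densities are measured in $L^1(\mathbb R)$.

\emph{Averaging over the imbalance.} Put $u=\sqrt n(\widehat p-p)$, which has bounded moments of every order. With $\varepsilon=n^{-1/2}$, the observed cell proportions are $\lambda_{zt}=(p_z+\varepsilon u_z)\pi_t+d_{zt}$. By (\ref{center}), $G(P_\lambda)=0$ whenever $u=0$, for every small $d$. Therefore
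\[
\sqrt n\,G(P_\lambda)=u^\top a(\varepsilon u,d)
\]
for a smooth vector function $a$. Extend $a$, $s$ and the coefficients of $R_1,R_2$ in case (b) from a neighborhood of $(\varepsilon u,d)=0$ to bounded functions with bounded derivatives, keeping $s$ bounded away from zero.

Let $F(\varepsilon,u,d)$ be the density (\ref{dens}) with $n^{-1/2}$ replaced by $\varepsilon$, shifted by $u^\top a(\varepsilon u,d)$. Its $L^1$ norm is bounded. Its derivatives in $(\varepsilon,d)$ up to order three have $L^1$ norm at most $C(1+|u|)^C$. The probability that $(\varepsilon u,d)$ lies outside the neighborhood is $O(n^{-2}+\delta_n^4)$. By the lemma, the distribution of $T$ is within $C(n^{-3/2}+\delta_n^4)$ of $EF(\varepsilon,u,d)$.

Taylor's formula gives
\[
F(\varepsilon,u,d)=F(\varepsilon,u,0)+\partial_dF(\varepsilon,u,0)[d]+\tfrac12\partial_d^2F(0,u,0)[d,d]+O\{(1+|u|)^C(|d|^3+\varepsilon|d|^2)\}.
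\]
The linear term has mean zero, because $E(d\mid\cZ)=0$. By H\"older's inequality, the remainder has mean $O(\delta_n^3+n^{-1/2}\delta_n^2)=O(n^{-3/2}+\delta_n^3)$. The term $EF(\varepsilon,u,0)$ does not depend on the scheme.

\emph{The quadratic term.} Differentiating (\ref{center}) shows that $\psi_{P_{\lambda^0+d}}$ has mean $\mu_z$ in cell $(z,t)$, for every small $d$. Its average within-cell variance is therefore $H(d)-\sigma_Z^2$. The same differentiation shows that $u^\top a(0,d)$ is $N/\sqrt{H(d)}$ in the studentized case and $N/\sigma$ in the standardized case. Thus $F(0,u,d)=K(H(d),N)$, where $K(H,N)$ is the normal density with
\[
(\text{mean},\text{variance})=\Big(\frac N{\sqrt H},\,1-\frac{\sigma_Z^2}H\Big)\quad\text{or}\quad\Big(\frac N\sigma,\,\frac{H-\sigma_Z^2}{\sigma^2}\Big),
\]
respectively. With subscripts denoting derivatives, the distribution of $T$ is therefore
\begin{equation}\label{design}
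EF(\varepsilon,u,0)+\tfrac12E\big\{K_H(\sigma^2,N)H''[d,d]+K_{HH}(\sigma^2,N)(H'[d])^2\big\}+O(n^{-3/2}+\delta_n^3).
\end{equation}

The functions $K_H$ and $K_{HH}$, and their derivatives in $N$, have $L^1$ norms that grow at most polynomially in $N$. Condition on $\cZ$ and replace $E(dd^\top\mid\cZ)$ by $E(dd^\top)$. By the Cauchy-Schwarz inequality this costs $O(\eta_n)$. If $\sigma_Z^2=0$ it costs nothing, since then $N=0$. Next, $N$ is a normalized sum of bounded independent centered variables. Replacing these one at a time by normal variables, as in Lindeberg's method, turns $N$ into a normal variable $N^*$ with mean zero and variance $\sigma_Z^2$. This costs $O(n^{-1/2}\delta_n^2)$.

In the studentized case, $EK(H,N^*)=\phi$ for every $H$ near $\sigma^2$. Both derivatives in $H$ therefore have mean zero, and the middle term of (\ref{design}) disappears. In the standardized case, $EK(H,N^*)$ is the centered normal density with variance $H/\sigma^2$. Its first two derivatives at $H=\sigma^2$ are $\phi''/(2\sigma^2)$ and $\phi^{(4)}/(4\sigma^4)$. Integrating in $x$ gives (\ref{extra}).

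\emph{The common term.} It remains to identify $EF(\varepsilon,u,0)$, and we may do so under simple randomization. That scheme is regular (Appendix C), and its $nE(dd^\top)$ does not depend on $n$. Its observations are independent with distribution $P$, so case (a) of the lemma gives the required expansion. In the standardized case we subtract the value of (\ref{extra}) for simple randomization, which is $\phi/n$ times a fixed polynomial.

Finally, the derivative of $\sigma^2(Q)$ at $P$ is $\upsilon(o)=\psi^2(o)-\sigma^2+2E\{\psi(O)\Psi''(O,o)\}$, so that $E(\psi\upsilon)=\sigma^3(\kappa+2\rho)$. In the studentized case,
\[
G''=\Psi''/\sigma-(\psi\otimes\upsilon+\upsilon\otimes\psi)/(2\sigma^3).
\]
Hence $\frac12EG''(O,O)=b-\kappa/2-\rho$ and $EG'(O)G'(O')G''(O,O')=-\kappa-\rho$. Substitution in (\ref{first}) gives (\ref{q1}). \hfill$\Box$

\section{Proof of Theorem 2}

All three schemes satisfy the first two requirements of (D), and the third follows from $\delta_n\to0$. Under permuted blocks, $n|d|$ is bounded. Under simple randomization and given $\cZ$, $nd$ is a sum of independent bounded centered vectors, and $nE(dd^\top\mid\cZ)$ is a linear function of $\widehat p$. So both schemes are regular.

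For minimization we use a drift argument in the manner of Hu and Zhang (2020), followed by regeneration. Let $b_z$ be the vector indexed by the levels of all factors that has the square root of the factor's weight at each level belonging to $z$, and zero elsewhere. The array $\Lambda$ with components $\Lambda_t=\sum_z(n_{zt}-n_z/J)b_z$ is a Markov chain started at zero. It has bounded increments and finitely many states in any bounded set, and $|\Lambda|^2$ is the imbalance measure.

Assigning a unit of stratum $z$ to $t$ changes $|\Lambda|^2$ by $2y_t+(1-1/J)|b_z|^2$, where $y_t=b_z^\top\Lambda_t$ and $\sum_ty_t=0$. With the $y_t$ in increasing order,
\[
\sum_l\alpha_ly_{(l)}=\frac1J\sum_{l<l'}(\alpha_l-\alpha_{l'})(y_{(l)}-y_{(l')})\le-\frac{\alpha_1-\alpha_J}J\max_t|y_t| .
\]
Each $\Lambda_t$ lies in the span of the $b_z$, so $\max_{z,t}|b_z^\top\Lambda_t|\ge c|\Lambda|$. The expected increment of $|\Lambda|^2$ is thus at most $C-c|\Lambda|$, and that of $|\Lambda|$ is at most $-c$ outside a finite set. Because the increments are bounded, for small $\epsilon$ the function $e^{\epsilon|\Lambda|}$ contracts in conditional mean by a fixed factor outside that set.

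Zero can be reached from every state, by adding units until each stratum is balanced. For an irreducible countable chain, such a contraction outside a finite set implies that the return time to any state has an exponential moment (Meyn and Tweedie, 1993, Chapter 15).

Cut the trial at the returns of $\Lambda$ to zero. The cycles are independent and identically distributed, and their lengths $\ell_c$ have all moments. Let $\xi_c$ be the increment of $(n_{zt}-n_z/J)_{z,t}$ over cycle $c$, and let $\xi_{c,n}$ be the part accrued by time $n$. Then $nd=\sum_c\xi_{c,n}$ and $|\xi_{c,n}|\le C\ell_c$.

Permuting the treatment labels within one cycle preserves the joint distribution, the $Z_i$'s and the cycle boundaries. The average of $\xi_{c,n}$ over these permutations is zero. Hence, given the cycles up to relabelling, the $\xi_{c,n}$ are independent and centered. With $B_n=\sum_c\xi_{c,n}\xi_{c,n}^\top$, this gives
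\[
n^2E(dd^\top\mid\cZ)=E(B_n\mid\cZ),\qquad n^4E|d|^4\le CE({\rm tr}\,B_n)^2 .
\]

Let $\Gamma=E(\xi_1\xi_1^\top)/E\ell_1$, and let $\nu\le n$ be the number of the cycle containing unit $n$. The stopped martingale $\sum_{c\le\nu}(\xi_c\xi_c^\top-\ell_c\Gamma)$ has $L^2$ norm $O(\sqrt n)$. It differs from $B_n-n\Gamma$ by at most $C\max_{c\le n}\ell_c^2$, whose $L^2$ norm is also $O(\sqrt n)$. So $B_n-n\Gamma=O(\sqrt n)$ in $L^2$. Therefore $\delta_n=O(n^{-1/2})$ and $\eta_n=O(n^{-3/2})$. The last assertion of the theorem follows from (\ref{main}). \hfill$\Box$

\section{Proof of Theorem 3}

Let $d^*_{zj}=p_z$ and $d^*_{zk}=-p_z$, with the other entries zero. Then $P_{\lambda^0+\epsilon d^*}$ is simple randomization with proportions $\pi_j+\epsilon$ and $\pi_k-\epsilon$. The quantities $\gamma_t$ and $e_t$ do not change with $\epsilon$, so (\ref{var}) gives
\[
H_*(\epsilon):=H(\epsilon d^*)=\frac{\sigma_j^2}{\pi_j+\epsilon}+\frac{\sigma_k^2}{\pi_k-\epsilon}+\Var\{V^\top(\gamma_j+\gamma_k)\}.
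\]
If $\sigma_t^2=0$, the lower bound in (S) forces the coefficient of $X^*$ in $\gamma_t$ to vanish. This cannot hold for both $j$ and $k$. Hence $H_*''>0$ at zero, and the Cauchy-Schwarz inequality gives $H_*'^2\le H_*H_*''/2$ there.

The \emph{tilted scheme} draws a fair sign and then uses simple randomization with $\epsilon=\pm Ln^{-1/2}$, for a constant $L>0$. Its $E(dd^\top\mid\cZ)$ exceeds that of simple randomization by $L^2n^{-1}d^*d^{*\top}+O(n^{-3/2})$ in $L^2$, and it is regular.

(i) The values of (\ref{extra}) for the tilted scheme and for simple randomization differ by
\[
-L^2n^{-1}\phi(x)\{H_*''x/(4\sigma^2)+H_*'^2(x^3-3x)/(8\sigma^4)\}+O(n^{-3/2}).
\]
The polynomial in braces is not zero, which proves (i).

(ii) Use the tilted scheme with $L=1$ if $N>0$, and simple randomization otherwise. Then (D) holds and $\delta_n=O(n^{-1/2})$. By (\ref{design}) and the central limit theorem, $n$ times the difference from simple randomization converges in total variation to the density
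\[
\tfrac12E\big[I(N^*>0)\,\partial_\epsilon^2K\{H_*(\epsilon),N^*\}\big]_{\epsilon=0}.
\]
Its integral against $x$ is $\frac12E\{\max(N^*,0)\}\,H_*^{-5/2}(\frac34H_*'^2-\frac12H_*H_*'')$, which is negative. So the limit is not zero.

(iii) Under the tilted scheme and given the sign, apply case (a) of the lemma at $\lambda^0\pm Ln^{-1/2}d^*$. At these points $G(P_\lambda)=0$ and $s=1$. Averaging over the sign, we find that the distribution function of $T_n$ differs from that under simple randomization by
\[
\tfrac12L^2n^{-3/2}\phi(x)\,\partial_\epsilon^2q_1(x)\big|_{\epsilon=0}+O(n^{-3/2})+O_L(n^{-2}).
\]
The constant in the middle term does not depend on $L$. The coefficient of $x^2$ in $q_1$ is $(2\kappa+3\rho)/6$. If its second derivative in $\epsilon$ is nonzero, a large $L$ proves the claim.

Now $2\kappa+3\rho$ is a real analytic function of $\pi_j$ when $\pi_j+\pi_k$ is fixed. As $\pi_j\to0$, we have $\sigma^2\sim\sigma_j^2/\pi_j$ and $E\psi^3\sim E(e_j^3\mid A=j)/\pi_j^2$. The first term of (\ref{g}) contributes $O(1/\pi_j)$ to $E\{\psi(O)\psi(O')g(O,O')\}$. The second term contributes zero, because $E[\psi V\{1-I(A=t)/\pi_t\}]=0$. Thus $|\kappa|\to\infty$ and $\rho\to0$. It follows that $2\kappa+3\rho$ is not affine in $\pi_j$, and its second derivative has at most countably many zeros. \hfill$\Box$

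\section{Proof of Theorem 4}

The functionals $c_1$ and $c_2$ are polynomials in joint moments of derivatives of smooth functionals, so they are smooth. The statistic $T=T_n-n^{-1/2}c_1(P_n)-n^{-1}c_2(P_n)$ has the form (\ref{T}) in the studentized case, with $G_1=-c_1$ and $G_2=-c_2$. By Appendix B, its distribution is within $C(n^{-3/2}+\delta_n^3+\eta_n)$ of the expansion given by case (a) of the lemma at $P$.

By (\ref{first}), the $n^{-1/2}$ coefficient of the distribution function at $x$ is $\{q_1(x)+c_1(P)\}\phi(x)=0$. The $n^{-1}$ coefficient is $-c_2(P)\phi(x)$ when $G_2=0$, and taking $G_2=-c_2$ cancels it. This proves the first bound. Without the $c_2$ term, a term of order $n^{-1}$ remains, and $\delta_n^3+\eta_n\le C\delta_n^2$ gives the second bound. \hfill$\Box$

\end{document}
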